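# Random subspaces amplify the privacy of the quadratic exponential mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** ExpM-Quad fine-tunes a pretrained model with an exponential mechanism whose utility is a concave quadratic on a ball. To save computation, it samples in a random $k$-dimensional subspace of the $p$-dimensional parameter space, and it charges the same budget $\varepsilon$ as in the full space. We ask how private this sample actually is. We prove that the worst-case privacy loss at failure probability $\delta$ is asymptotically $\varepsilon\sqrt{2\log(1/\delta)/(p-k)}$, including the constant. The amplification is therefore governed by the number of discarded directions. It requires no regularization and holds when the subspace is published. We also give non-asymptotic guarantees for one or many samples, and we show that the amplification fails when the quadratic is replaced by a hinge loss.

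## I. Introduction

Fine-tuning on sensitive records can reveal those records through the released parameters. Differential privacy (DP) [1] limits this risk, and the exponential mechanism [2] achieves it with a single random draw. Tran et al. [3] recently made this mechanism tractable for fine-tuning. Their method, ExpM-Quad, replaces the loss by its Gauss–Newton approximation on a ball around the pretrained parameters. For large models it samples only in a random subspace of dimension $k<p$. They use the subspace to make sampling efficient and keep the privacy budget $\varepsilon$ unchanged.

Several existing techniques sharpen such a budget. Every exponential mechanism satisfies zero-concentrated DP (zCDP) [4] with parameter $\rho=\varepsilon^2/8$ [5]. Strongly concave utilities give guarantees like those of the Gaussian mechanism [6], [7], but these degenerate as the regularization vanishes. Random projections can provide privacy when they are kept secret [8], and they can reduce sensitivity even when they are published [9]. The closest work is that of Hu et al. [10] on low-rank fine-tuning. Their small-rank analysis uses the fact that a random subspace captures about a fraction $k/p$ of the squared sensitivity. For ExpM-Quad, this effect leads to $\rho$ of order $\varepsilon^2k/p$, which is only a constant gain at $k=p/2$.

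In this paper, we show that the true order is $\varepsilon^2/(p-k)$. For $k\le p/2$ this is smaller by a factor of order $k$, and it is small even when $k/p$ is close to one. The reason is that privacy loss depends on how much the sample *fluctuates* along the directions affected by one record. On a ball of radius $R$, the total variance is at most $R^2$. Each of the $p-k$ random linear constraints ties a given direction to this limited variance, and adds about $1/R^2$ to its precision. By [7], an explicit ridge of that total strength would give a comparable guarantee. Here the subspace supplies it for every dataset.

The likeness between sketching and ridge regularization is known in randomized linear algebra [11], [12]. We need a version that allows truncation, arbitrary spectra and exponential moments.

The paper makes the following contributions.

- We prove a sub-Gaussian inequality, with optimal leading constant, for random sections of any Gaussian distribution truncated to a ball (Proposition 1).
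- We deduce that restricted ExpM-Quad is $3\varepsilon^2/(p-k-2)$-zCDP for cross-entropy and scalar regression. For regression with $m$ outputs, the bound is multiplied by $m$. We also treat many candidate models drawn from one subspace (Propositions 2 and 3).
- We determine the worst-case approximate-DP parameter. It is $(1+o(1))\,\varepsilon\sqrt{2\log(1/\delta)/(p-k)}$ when $\log(p-k)\ll\log(1/\delta)\ll p-k$ (Proposition 4).
- We show that concavity of the utility is not enough. For a hinge loss with $k=p/2$ and polynomially small $\delta$, a published subspace gains at most a constant factor (Proposition 5).

Section II defines the mechanism and reduces its privacy to the difference of two samples. Section III gives covariance bounds on a fixed subspace, and Section IV averages over the subspace. Section V derives privacy and accuracy guarantees. Section VI presents the worst-case examples, and Section VII concludes.

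## II. Differential privacy and the restricted mechanism

Let $P,P'$ be the output laws of a mechanism on adjacent datasets $D,D'$. Adjacency may mean replacing, adding or removing one record. The mechanism is *$(\varepsilon',\delta)$-DP* if $P(\mathcal S)\le e^{\varepsilon'}P'(\mathcal S)+\delta$ for all such pairs and all events $\mathcal S$. It suffices that the *privacy loss* $\mathcal L=\log(dP/dP')$ satisfy $P[\mathcal L>\varepsilon']\le\delta$.

The mechanism is *$\rho$-zCDP* if $\mathbb E_Pe^{t\mathcal L}\le e^{t(t+1)\rho}$ for all $t>0$. By Markov's inequality, this implies
$$P\big[\mathcal L>\rho+2\sqrt{\rho\log(1/\delta)}\big]\le\delta.\tag{1}$$

We write $|\cdot|$ for the Euclidean and spectral norms, $|\cdot|_F$ for the Frobenius norm, and $M+r$ for $M+rI$. For a subspace $V$, $P_V$ is the orthogonal projection and $M_V$ is the compression of $M$ to $V$.

In [3], each record $(x,y)$ has a gradient $g(x,y)$ and a Gauss–Newton matrix $H(x,y)\succeq0$ at the pretrained parameter $\theta^*\in\mathbb R^p$. Their averages over a dataset of more than $N$ records are $g(D)$ and $H(D)$. The utility is
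$$U(D,\theta)=-(\theta-\theta^*)^\top g(D)-\tfrac12(\theta-\theta^*)^\top(H(D)+\lambda)(\theta-\theta^*),\qquad\lambda\ge0.$$
All possible records are assumed to satisfy $|g(x,y)|\le\bar g$ and $|H(x,y)|\le\bar H$. These positive bounds, the radius $R$, and the parameters $\lambda$ and $N$ are fixed independently of the private data.

**Definition 1** (restricted ExpM-Quad [3]). Set
$$\overline{\Delta U}=\frac{2R\bar g+R^2\bar H}{N},\qquad\beta=\frac{\varepsilon}{2\overline{\Delta U}}.$$
Draw a uniformly random subspace $V\subset\mathbb R^p$ of dimension $k\ge1$. Then draw $\theta$ with density proportional to $e^{\beta U(D,\theta)}$ on $\{\theta\in\theta^*+V:|\theta-\theta^*|\le R\}$.

Throughout, $c=p-k$ is the codimension, and we assume $c\ge3$. Our privacy guarantees apply to the pair $(V,\theta)$.

We also fix $\nu\ge1$ such that $|H(x,y)|_F^2\le\nu\bar H^2$ for all records. A model with $m$ outputs has $\operatorname{rank}H(x,y)\le m$, so $\nu=m$ is always valid. For cross-entropy, [3] takes $\bar H=\bar J^2/2$, where $\bar J$ bounds the model Jacobian, and then $\nu=1$ is valid. Indeed, a probability vector $\sigma$ has $\sum_i\sigma_i^3\ge|\sigma|^4$, so
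$$|\operatorname{diag}(\sigma)-\sigma\sigma^\top|_F^2=|\sigma|^2-2\sum_i\sigma_i^3+|\sigma|^4\le|\sigma|^2-|\sigma|^4\le\tfrac14.$$

### A. Privacy loss estimate

Let $\pi_{Q,b}$ denote the distribution on the unit ball with density proportional to $\exp(b^\top z-\frac12z^\top Qz)$. Given $V$, the normalized update $z=(\theta-\theta^*)/R$ has law $\pi_{Q_V,P_Vb}$ on $V$, where
$$Q=\beta R^2(H(D)+\lambda),\qquad b=-\beta Rg(D).$$
From now on, $z'$ is a second draw from the same law as $z$, independent of $z$ given $V$.

**Lemma 1.** *For adjacent $D,D'$ there is a matrix $B\succeq0$, not depending on $V$, such that $|B|\le\varepsilon/2$, $\operatorname{tr}B^2\le\nu\varepsilon^2/2$, and*
$$\mathbb E_P[e^{t\mathcal L}\mid V]\le\mathbb E\big[\cosh(t|B(z-z')|)\mid V\big]\qquad(t\ge1).$$

*Proof.* Let $Q',b'$ correspond to $D'$. Set $b_\Delta=b-b'$, $Q_\Delta=Q-Q'$, $L_1=2\beta R\bar g/N$ and $L_2=\beta R^2\bar H/N$, so that $L_1+L_2=\varepsilon/2$.

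Under each notion of adjacency, an average changes by a factor at most $1/N$ times a difference of two terms. Each term is a record value or an average of record values. For $H$, both terms are positive semidefinite. Hence
$$|b_\Delta|\le L_1,\qquad|Q_\Delta|\le L_2,\qquad|Q_\Delta|_F^2\le2\nu L_2^2.$$
The matrix defined by $B^2=\frac\varepsilon2(b_\Delta b_\Delta^\top/L_1+Q_\Delta^2/L_2)$ therefore satisfies both norm bounds.

Put $h(z)=b_\Delta^\top z-\frac12z^\top Q_\Delta z$. Since $|z+z'|\le2$, the Cauchy–Schwarz inequality gives
$$|h(z)-h(z')|\le|b_\Delta^\top(z-z')|+|Q_\Delta(z-z')|\le|B(z-z')|.$$
The likelihood ratio is $e^{\mathcal L}=\mathbb E[e^{h(z)-h(z')}\mid V,z]$. The claim follows from Jensen's inequality and the symmetry of $h(z)-h(z')$. ∎

## III. Covariance bounds for truncated Gaussian distributions

We use two classical results. Prékopa's theorem [13] states that marginals of log-concave functions are log-concave. The Brascamp–Lieb inequality [14] implies that a density equal to $e^{-z^\top Qz/2}$ times a log-concave function has covariance at most $Q^{-1}$ when $Q\succ0$.

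The next proof obtains negative correlations from the log-concavity of the distribution function of $|z|^2$. Mukerjee and Ong [15] used this idea for the squared coordinates of a centered truncated Gaussian.

**Lemma 2.** *Let $z\sim\pi_{Q,b}$ in $\mathbb R^k$, with $Q\succeq0$, and let $C$ be its covariance matrix.*

1. *There is $\gamma>0$ with $\operatorname{tr}(Q+\gamma)^{-1}\le1$ and $C\preceq2(Q+\gamma)^{-1}$.*
2. *$C\preceq I/3$.*
3. *If $Q\succeq\tau I$ with $\tau>0$, then $\mathbb E|z|^2\ge\min\{1,\operatorname{tr}Q^{-1}\}-\sqrt{2/\tau}$.*

*Proof.* Choose orthonormal coordinates in which $Q=\operatorname{diag}(q_i)$ and all $b_i\ge0$. Let $f$ be the density of $z$, and let $\gamma$ be the integral of $f$ over the unit sphere. Put $s=1-|z|^2$ and $S(t)=\mathbb P[s\ge t]$. By Prékopa's theorem, $S$ is log-concave on $[0,\infty)$. Since $S(0)=1$ and $S'(0+)=-\gamma/2$,
$$S(t)\le e^{-\gamma t/2},\qquad S(t+t')\le S(t)S(t')\qquad(t,t'\ge0).\tag{2}$$

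For continuous $\phi$ on $[0,1]$, define
$$T_i\phi(s)=\tfrac12\int_0^se^{-q_it/2}\phi(s-t)\,dt.$$
Then $T_i\phi(0)=0$ and $2(T_i\phi)'+q_iT_i\phi=\phi$. It follows that $\partial_i[f\,T_i\phi(s)]=f\,[b_iT_i\phi(s)-z_i\phi(s)]$. For any polynomial $a(z)$, integration by parts gives
$$\mathbb E[a\,z_i\,\phi(s)]=\mathbb E[(b_ia+\partial_ia)\,T_i\phi(s)].$$
Applying this once and then twice, starting from $\phi=1$, we obtain
$$\mathbb Ez_i=b_id_i,\qquad\mathbb Ez_iz_j=\mathbf 1_{i=j}\,d_i+b_ib_jd_{ij},$$
where
$$d_i=\tfrac12\int_0^\infty e^{-q_it/2}S(t)\,dt,\qquad d_{ij}=\tfrac14\int_0^\infty\!\!\int_0^\infty e^{-(q_it+q_jt')/2}S(t+t')\,dt\,dt'.$$
By (2), $d_i\le1/(q_i+\gamma)$ and $d_{ij}\le d_id_j$. Thus $C=\operatorname{diag}(d_i)-E$ for a matrix $E$ with nonnegative entries.

For a vector $u$, let $\hat u$ have entries $|u_i|$. Since $C\succeq0$,
$$-u^\top Eu\le\hat u^\top E\hat u\le\sum_id_iu_i^2.$$
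Hence $C\preceq2\operatorname{diag}(d_i)\preceq2(Q+\gamma)^{-1}$.

Next, apply the divergence theorem to $zf(z)$. Using $q_id_{ii}\le q_id_i^2\le d_i$, we find
$$\gamma=\sum_i\big(1-q_id_i+b_i^2(d_i-q_id_{ii})\big)\ge\sum_i(1-q_id_i)\ge\gamma\operatorname{tr}(Q+\gamma)^{-1}.$$
This proves part 1.

For part 2, the marginal $f_1$ along a unit vector is log-concave on $[-1,1]$. Let $f_2(t)\propto e^{\alpha t}$ be the density on $[-1,1]$ with the same mean. Unless the two densities coincide, $\{f_1>f_2\}$ is an interval with endpoints $t_1,t_2$, and $\int(t-t_1)(t-t_2)(f_1-f_2)\,dt\le0$. The variance of $f_1$ is therefore at most that of $f_2$, which equals
$$\frac{d^2}{d\alpha^2}\log\frac{\sinh\alpha}{\alpha}=\sum_{j\ge1}\frac{d^2}{d\alpha^2}\log\Big(1+\frac{\alpha^2}{\pi^2j^2}\Big)\le\sum_{j\ge1}\frac2{\pi^2j^2}=\frac13.$$

For part 3, (2) gives $\mathbb E|z|^2\ge1-2/\gamma$. The divergence theorem for $Q^{-1}zf(z)$ gives
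$$\operatorname{tr}Q^{-1}+\sum_i\frac{b_i^2d_i}{q_i}-\mathbb E|z|^2\le\frac\gamma\tau,$$
so $\mathbb E|z|^2\ge\operatorname{tr}Q^{-1}-\gamma/\tau$. At least one of $2/\gamma$ and $\gamma/\tau$ is at most $\sqrt{2/\tau}$. ∎

Covariance bounds that hold for every $b$ control exponential moments. Let $\Lambda(b)$ be the logarithm of the normalizing constant of $\pi_{Q,b}$, so that its Hessian is the covariance. If this covariance is at most $M^{-1}$ for all $b$, then
$$\log\mathbb Ee^{u^\top(z-z')}=\Lambda(b+u)+\Lambda(b-u)-2\Lambda(b)\le u^\top M^{-1}u.\tag{3}$$

## IV. Sampling on a random subspace

To study a fixed unit vector $v$, we condition on $W=V+\mathbb Rv$. Almost surely $V$ is a hyperplane in $W$, and the remaining randomness can be integrated explicitly.

**Lemma 3.** *Let $M$ be a positive definite operator on $W$ that depends only on $W$. For $r>0$ and $u=\sqrt{(c-2)r/2}\;P_Vv$,*
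$$\mathbb E\big[\exp\big(u^\top(M_V+r)^{-1}u\big)\mid W\big]\le\det(I+rM^{-1})^{1/2}\le\exp\big(\tfrac r2\operatorname{tr}M^{-1}\big).$$

*Proof.* Put $F=W\cap v^\perp$. Then $V=\{y+(\ell^\top y)v:y\in F\}$ for a unique $\ell\in F$, and
$$\frac{|\ell|^2}{1+|\ell|^2}=|P_Vv|^2\sim\operatorname{Beta}(k/2,c/2).$$
The law of $V$ is invariant under orthogonal maps fixing $v$. Hence $|\ell|$ is independent of $W$, and $\ell$ is rotationally invariant in $F$ given $W$. Conditionally on $W$, we may therefore write $\ell=\xi/\sqrt Y$, where $\xi$ is standard Gaussian in $F$ and $Y\sim\chi^2_c$ is independent of $\xi$.

Set $\Sigma=(M^{-1})_F$ and $X=r\,\xi^\top(\Sigma^{-1}+r)^{-1}\xi$. Consider $w=y+tv\in V$, so that $t=\ell^\top y$. The Schur complement formula gives $w^\top Mw\ge y^\top\Sigma^{-1}y$. By Cauchy–Schwarz,
$$w^\top(M+r)w\ge y^\top(\Sigma^{-1}+r)y+rt^2\ge rt^2\Big(\frac YX+1\Big).$$
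Consequently,
$$u^\top(M_V+r)^{-1}u=\sup_{0\ne w\in V}\frac{(u^\top w)^2}{w^\top(M+r)w}\le\frac{c-2}2\cdot\frac X{X+Y}\le\frac{c-2}2\log\Big(1+\frac XY\Big).$$
The density of $Y$ at $s>0$ is proportional to $s^{c/2-1}e^{-s/2}$. Shifting the variable of integration by $X$ shows that
$$\mathbb E_Y(1+X/Y)^{c/2-1}=e^{X/2}\,\mathbb P_Y[Y>X]\le e^{X/2}.$$
Finally, $\mathbb E_\xi e^{X/2}=\det(I+r\Sigma)^{1/2}$, which is at most $\det(I+rM^{-1})^{1/2}$ by Cauchy interlacing. ∎

**Proposition 1.** *Let $Q\succeq0$ and $a,b\in\mathbb R^p$ be arbitrary. Given $V$, let $z,z'$ be independent with law $\pi_{Q_V,P_Vb}$. Then*
$$\log\mathbb Ee^{a^\top(z-z')}\le r+\min\{2r,\,8r^{2/3}\},\qquad r=\frac{2|a|^2}{c-2}.$$

*Proof.* Assume $a\neq0$. Take $v=a/|a|$ and $u=P_Va$, and condition on $W$. Write $\Psi(V)=\log\mathbb E[e^{u^\top(z-z')}\mid V]$.

Let $\omega_0\le\dots\le\omega_k$ be the eigenvalues of $Q_W$, and define
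$$\psi(\tau)=\sum_{i=1}^k\frac1{\omega_i+\tau},\qquad\gamma_0=\min\{\tau\ge0:\psi(\tau)\le1\}.$$
Both depend only on $W$. By interlacing, $\operatorname{tr}(Q_V+\tau)^{-1}\ge\psi(\tau)$. The number $\gamma$ in Lemma 2, applied on $V$, is therefore at least $\gamma_0$. For every linear term, the covariance on $V$ thus satisfies
$$C^{-1}\succeq\tfrac12(Q_V+\gamma_0),\qquad C^{-1}\succeq3I.\tag{4}$$

*Step 1: the bound $3r$.* Let $M=\frac13(Q_W+\gamma_0)+I$. Averaging the bounds in (4) with weights $2/3$ and $1/3$ gives $C\preceq M_V^{-1}$. Also, $\operatorname{tr}M^{-1}\le1+3\psi(\gamma_0)\le4$.

Put $w=(M_V+r)^{-1}u$, so that $u=rw+M_Vw$. The first term satisfies
$$rw^\top(z-z')\le2r|w|\le r+r|w|^2.$$
Applying (3) to the second term gives
$$\Psi(V)\le r+r|w|^2+w^\top M_Vw=r+u^\top(M_V+r)^{-1}u.$$
Lemma 3 now yields $\log\mathbb E[e^\Psi\mid W]\le3r$. This proves the proposition for $r\le64$, where $2r\le8r^{2/3}$. In the remaining steps, $r>64$.

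*Step 2: the case $\gamma_0\ge r^{4/3}$.* Here $\gamma_0\ge4r$. Let $M=Q_W+\gamma_0-2r$. By (3) and (4),
$$\Psi(V)\le2u^\top(M_V+2r)^{-1}u.$$
Moreover,
$$\operatorname{tr}M^{-1}\le\frac{\gamma_0}{\gamma_0-2r}\Big(\frac1{\gamma_0}+\psi(\gamma_0)\Big)\le\frac{\gamma_0+1}{\gamma_0-2r}\le1+6r^{-1/3}.$$
Lemma 3, with $2r$ in place of $r$, gives $\log\mathbb E[e^\Psi\mid W]\le r+6r^{2/3}$.

*Step 3: the case $\gamma_0<r^{4/3}$.* Let $M=Q_W+\gamma_0+1$ and $\kappa=\gamma_0+1+r\le2r^{4/3}$. Write $\pi_\tau=\pi_{Q_V+\tau,P_Vb}$. The logarithm of its normalizing constant has derivative $-\frac12\mathbb E_{\pi_\tau}|z|^2$ in $\tau$. Since $|z|\le1$, part 3 of Lemma 2 gives
$$2\log\frac{d\pi_0}{d\pi_\kappa}\le\int_0^\kappa\big(1-\mathbb E_{\pi_\tau}|z|^2\big)\,d\tau\le\int_0^\kappa(1-\psi(\tau))_+\,d\tau+2\sqrt{2\kappa}.$$
The last integrand vanishes below $\gamma_0$ and equals $1-\psi(\tau)\le1$ above it. Its integral is therefore at most $1+r-J$, where
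$$J=\int_{\gamma_0+1}^\kappa\psi(\tau)\,d\tau=\sum_{i=1}^k\log\Big(1+\frac r{\omega_i+\gamma_0+1}\Big)\ge0.$$

Change the law of both $z$ and $z'$ to $\pi_\kappa$, and apply (3) with the Brascamp–Lieb bound. This gives
$$\Psi(V)\le1+r-J+4r^{2/3}+u^\top(M_V+r)^{-1}u.$$
Since $\log\det(I+rM^{-1})\le J+\log(1+r)$, Lemma 3 yields
$$\log\mathbb E[e^\Psi\mid W]\le r+4r^{2/3}+1+\tfrac12\log(1+r)-\tfrac12J\le r+5r^{2/3}.$$
Averaging over $W$ completes the proof. ∎

The bound depends on the codimension but not on $k$, $Q$ or $b$. In particular, no lower bound on the curvature is needed.

## V. Privacy and accuracy analysis

**Proposition 2.** *The mechanism of Definition 1, with $V$ released, has the following guarantees.*

1. *It is $\rho$-zCDP with*
$$\rho=\frac{3\nu\varepsilon^2}{p-k-2}.$$
2. *For any $\eta,\delta\in(0,1)$, it is $(\varepsilon',\delta)$-DP with*
$$\varepsilon'=\frac{\mu^2}2+\mu\sqrt{2\log\frac K\delta},\qquad\mu=\frac{(1+\eta)\varepsilon}{\sqrt{p-k-2}},\qquad K=e^{76/\eta^2}\Big(1+\frac1\eta\Big)^\nu.$$

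*Proof.* Take $B$ from Lemma 1, and assume $B\ne0$. Write $B^2=\sum_js_jv_jv_j^\top$ with orthonormal $v_j$, and let $T=\sum_js_j\le\nu\varepsilon^2/2$.

The function $s\mapsto\cosh\sqrt s$ is convex. For $t\ge1$, Lemma 1, the symmetry of $z-z'$ and Proposition 1 give
$$\mathbb E_Pe^{t\mathcal L}\le\sum_j\frac{s_j}T\,\mathbb E\cosh\big(t\sqrt T\,v_j^\top(z-z')\big)\le e^{6t^2T/(c-2)}\le e^{t^2\rho}.$$
For $0<t<1$, Jensen's inequality gives $\mathbb E_Pe^{t\mathcal L}\le(\mathbb E_Pe^{\mathcal L})^t\le e^{t\rho}$. This proves part 1.

For part 2, note that $\max_{r\ge0}(8r^{2/3}-\eta r)=2048/(27\eta^2)<76/\eta^2$. Let $\xi$ be an independent standard Gaussian vector. Proposition 1 with $a=B\xi/\mu$ gives
$$\mathbb E\exp\Big(\frac{|B(z-z')|^2}{2\mu^2}\Big)=\mathbb Ee^{\xi^\top B(z-z')/\mu}\le e^{76/\eta^2}\prod_j\Big(1-\frac{4s_j/\varepsilon^2}{1+\eta}\Big)^{-1/2}.$$
This Gaussian linearization is standard; see [16].

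The numbers $4s_j/\varepsilon^2$ lie in $[0,1]$ and sum to at most $2\nu$. By convexity, $-\log(1-\frac s{1+\eta})\le s\log(1+\frac1\eta)$ on $[0,1]$. The last display is therefore at most $K$.

Since $\cosh(ts)\le\exp(\frac{t^2\mu^2}2+\frac{s^2}{2\mu^2})$, Lemma 1 gives $\mathbb E_Pe^{t\mathcal L}\le Ke^{t^2\mu^2/2}$ for $t\ge1$. Markov's inequality with $t=1+\sqrt{2\log(K/\delta)}/\mu$ yields $P[\mathcal L>\varepsilon']\le\delta$. ∎

Part 2 has the optimal leading constant, while part 1 is more useful for moderate $\delta$. For example, take $\nu=1$, $c=10^6$ and a nominal budget $\varepsilon=50$. Then part 1 and (1) give $(0.66,10^{-6})$-DP for every $k$.

### A. Several candidate models

One attraction of ExpM-Quad is that a single compressed Hessian can be reused for many draws [3]. Composition of Proposition 2 does not cover this use, because the draws share $V$. Most of the amplification nevertheless survives.

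**Proposition 3.** *For $\delta\in(0,1)$, releasing $V$ together with $n_s$ conditionally independent draws is $(\rho_s+2\sqrt{\rho_s\log(2/\delta)},\,\delta)$-DP, where*
$$\rho_s=\frac{2n_s\nu\varepsilon^2\log(6/\delta)}{p-k-2}.$$

*Proof.* Keep $s_j,v_j,T$ as above. For each $v_j$, take the corresponding operator $M$ from Step 1 of Proposition 1 and set
$$\phi_j=(P_Vv_j)^\top M_V^{-1}P_Vv_j,\qquad\Phi=\sum_js_j\phi_j.$$
By (3), $\mathbb E[e^{tv_j^\top(z-z')}\mid V]\le e^{t^2\phi_j}$ for all $t$. Lemma 1 and the convexity of $\cosh\sqrt s$, now with weights $s_j\phi_j/\Phi$, give $\mathbb E_P[e^{t\mathcal L}\mid V]\le e^{t^2\Phi}$ for $t\ge1$. Conditionally on $V$, the total loss of the $n_s$ draws thus satisfies the zCDP moment bound with parameter $n_s\Phi$.

Apply Lemma 3 to $M-\frac12$ with $r=\frac12$. The eigenvalue $\omega_0$ contributes at most $\sqrt2$ to the square root of the determinant, and the others contribute at most $e^{3\psi(\gamma_0)/4}$. Hence
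$$\mathbb Ee^{(c-2)\phi_j/4}\le\sqrt2\,e^{3/4}<3.$$
By Jensen's inequality, the same bound holds with $\Phi/T$ in place of $\phi_j$. Therefore $n_s\Phi\le\rho_s$ except with probability $\delta/2$. Apply (1) conditionally on $V$, with $\delta/2$ in place of $\delta$. ∎

### B. Accuracy after recalibration

Let $U_{V,\rm opt}$ be the maximum utility on the sampled section of the ball, and let $Z(\beta)$ be the integral of $e^{-\beta(U_{V,\rm opt}-U)}$ over that section. Contracting the section toward a maximizer and using concavity shows that $\beta^kZ(\beta)$ is nondecreasing. Differentiating gives the standard estimate $\mathbb E[U_{V,\rm opt}-U\mid V]\le k/\beta$.

To obtain $\rho$-zCDP, Proposition 2 permits $\varepsilon=\sqrt{(c-2)\rho/(3\nu)}$. With this choice,
$$\mathbb E[U_{V,\rm opt}-U\mid V]\le2k\,\overline{\Delta U}\sqrt{\frac{3\nu}{(c-2)\rho}}.$$
For fixed $\nu$, this is smaller by a factor of order $\sqrt{p-k}$ than the bound obtained from the general calibration $\rho=\varepsilon^2/8$.

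## VI. Worst-case examples

### A. Linear regression

The extremal datasets constrain $k-1$ directions strongly, so that the sample lies near a random line.

**Lemma 4.** *Let $a,\eta\in(0,1)$, and let $\Theta$ be the absolute value of one coordinate of a uniform unit vector in $\mathbb R^{c+1}$. There is a scalar regression instance of Definition 1, two datasets differing in one label, and an event $\mathcal S$ depending only on $\theta$, such that*
$$P(\mathcal S)\ge\frac\eta4e^{-4/\eta}\,\mathbb P[a\le\Theta\le2a],\qquad P(\mathcal S)\ge e^{(1-2\eta)a\varepsilon}P'(\mathcal S).$$

*Proof.* Use the loss $(y-x^\top\theta)^2$ with $|x|\le1$ and $|y|\le y_0$, where $y_0$ is a large integer. Take $\theta^*=0$, $R=1$ and $\lambda=0$. Then $z=\theta$, $\bar g=2y_0$, $\bar H=2$ and $\nu=1$.

Put $v=e_p$ and $s=1/(a\eta)$. Fix an integer $j$ and $\vartheta\in(0,1]$ with $j\vartheta=1+4s/\varepsilon$. Both datasets contain $y_0^2$ copies of each of $(0,0),(e_1,0),\dots,(e_{k-1},0)$, and $j$ copies of $(v,-\vartheta y_0)$. The last record is $(v,y_0)$ in $D$ and $(v,-y_0)$ in $D'$. With $n$ records in total, set $N=n-1$.

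As $y_0\to\infty$, we have $\beta/n\sim\varepsilon/(8y_0)$. Uniformly on the ball,
$$\beta U(D,z)=-s\,v^\top z-\frac{\beta y_0^2}n\sum_{i<k}z_i^2+o(1),\qquad\frac{\beta y_0^2}n\to\infty.$$
The same formula holds for $D'$ with $s+\varepsilon/2$ in place of $s$. It also holds for positive $\lambda$ with $\beta\lambda\to0$.

Almost surely, $V\cap\operatorname{span}(e_k,\dots,e_p)$ is a line, and this line is uniformly distributed in that span. Let $u$ be its unit vector with $\Theta=v^\top u\ge0$. Rescaling the directions of $V$ orthogonal to $u$ and using dominated convergence shows that $z$ converges in distribution to $\tau u$. Given $u$, the variable $\tau\in[-1,1]$ has density $f_s(\tau)\propto e^{-s\Theta\tau}$ under $D$, and density $f_{s+\varepsilon/2}$ under $D'$.

Define
$$\mathcal S=\{z:|z|\ge1-\eta,\ a|z|\le v^\top z\le2a|z|\}.$$
Under both limiting laws, its boundary is null, and it is the event that $\tau\ge1-\eta$ and $a\le\Theta\le2a$. For such $\Theta$ we have $1/\eta\le s\Theta\le2/\eta$, so $f_s\ge\frac12e^{-4/\eta}$. For $s'\ge s$, the mean of $f_{s'}$ is
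$$m(s')=\frac1{s'\Theta}-\coth(s'\Theta)\le\eta-1.$$
On $\mathcal S$, it follows that
$$\log\frac{f_s(\tau)}{f_{s+\varepsilon/2}(\tau)}=\int_s^{s+\varepsilon/2}\Theta\,(\tau-m(s'))\,ds'\ge(1-\eta)a\varepsilon.$$
Both claimed inequalities thus hold strictly in the limit, and hence for large $y_0$. ∎

Letting $a\to1$ and $\eta\to0$ shows that the nominal budget $\varepsilon$ cannot be improved at $\delta=0$. For $\delta>0$, let $\varepsilon^*$ be the least $\varepsilon'$ such that every instance of Definition 1 with the given $p,k,\varepsilon,\nu$ is $(\varepsilon',\delta)$-DP. Define $\rho^*$ in the same way for zCDP.

**Proposition 4.** *Fix $\varepsilon>0$ and $\nu\ge1$. Let $c=p-k\to\infty$, with $k\ge1$ arbitrary, and suppose that $\log c=o(\log(1/\delta))$ and $\log(1/\delta)=o(c)$. Whether or not $V$ is released,*
$$\varepsilon^*=(1+o(1))\,\varepsilon\sqrt{\frac{2\log(1/\delta)}{p-k}},\qquad\Big(\frac12-o(1)\Big)\frac{\varepsilon^2}{p-k}\le\rho^*\le\frac{3\nu\varepsilon^2}{p-k-2}.$$

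*Proof.* The upper bounds follow from Proposition 2, since $\eta$ is arbitrary.

For the lower bounds, fix a small $\eta>0$. The density of $\Theta$ is $(1-t^2)^{c/2-1}$ times a constant of order $\sqrt c$. If $a\to0$ and $ca^2\to\infty$, Lemma 4 therefore gives
$$P(\mathcal S)\ge\exp\big(-(\tfrac12+o(1))ca^2\big).$$

First take $a=(1-\eta)\sqrt{2\log(1/\delta)/c}$ and $\varepsilon'=(1-3\eta)a\varepsilon$. Since eventually $a\ge c^{-1/2}=\delta^{o(1)}$,
$$P(\mathcal S)-e^{\varepsilon'}P'(\mathcal S)\ge(1-e^{-\eta a\varepsilon})P(\mathcal S)\ge\delta^{(1-\eta)^2+o(1)}>\delta.$$
Thus $\varepsilon^*\ge\varepsilon'$.

Next take $a=c^{-1/4}$ and $t=ca/\varepsilon$. Jensen's inequality on $\mathcal S$ gives
$$e^{t(t+1)\rho^*}\ge P(\mathcal S)\Big(\frac{P(\mathcal S)}{P'(\mathcal S)}\Big)^t\ge\exp\big((\tfrac12-2\eta-o(1))ca^2\big).$$
Thus $\rho^*\ge(\frac12-2\eta-o(1))\varepsilon^2/c$. Let $\eta\to0$ in both bounds. ∎

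### B. Hinge loss

We now keep the ball and the random subspace but use an exact convex loss. Records satisfy $|x|\le1$ and $|y|\le1$. On the unit ball of $V$, we sample with density proportional to
$$\exp\Big(-\frac\varepsilon4\sum_{(x,y)\in D}(y-x^\top z)_+\Big).\tag{5}$$
Replacing one record changes the exponent by a function whose range has length at most $\varepsilon$, so this mechanism is $\varepsilon$-DP.

**Proposition 5.** *Let $p=2k$ and $0<\varepsilon\le1$. For all sufficiently large $k$, releasing $(V,z)$ from (5) is not $(10^{-4}\varepsilon,\ \varepsilon k^{-12})$-DP.*

*Proof.* Put $\zeta=k^{-9}$, $v=(1,\dots,1)/\sqrt p$, and
$$K_V=\{z\in V:|z|\le1,\ z_i\ge-\zeta\text{ for all }i\}.$$
We claim that, with probability at least $k^{-11}$, the variance of $v^\top z$ under the uniform law on $K_V$ is at least $1/400$.

*The claim implies the proposition.* Take $n_0$ copies of $(e_i,-\zeta)$ for each $i\le p$, and one further record, either $(v,1)$ or $(-v,1)$. As $n_0\to\infty$, the two laws converge in total variation to those with conditional densities proportional to $e^{\pm\varepsilon v^\top z/4}$ on $K_V$.

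Every intermediate tilt has density at least $1/2$ relative to the uniform law. On the event in the claim, $v^\top z$ therefore has variance at least $1/800$ under each tilt. The two means then differ by at least $\varepsilon/1600$, so the conditional total variation distance is at least $\varepsilon/3200$.

With $\varepsilon'=10^{-4}\varepsilon$, the limiting laws thus admit an event $\mathcal S$ such that
$$P(\mathcal S)-e^{\varepsilon'}P'(\mathcal S)\ge k^{-11}\Big(\frac\varepsilon{3200}-(e^{\varepsilon'}-1)\Big)\ge10^{-4}\varepsilon k^{-11}.$$
This exceeds $\varepsilon k^{-12}$ for large $k$, and the strict inequality persists for large $n_0$.

*An event on which $K_V$ is thin.* Represent $V$ as the range of a standard Gaussian $2k\times k$ matrix $G$. Let $G_1$ consist of its first $k-1$ rows, let $g^\top$ be row $k$, and let $G_2$ consist of the remaining rows. Choose a unit vector $w\in\ker G_1$ as a function of that kernel. With $G_1^+$ the pseudoinverse, put
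$$\alpha=-(G_1^+)^\top g,\qquad\sigma=g^\top w,\qquad\xi=G_2w.$$
Every $z\in V$ has a unique representation $z=GG_1^+y+\tau Gw$. In it, $y=(z_1,\dots,z_{k-1})$ and $z_k=-\alpha^\top y+\sigma\tau$.

Column $i$ of $G_1^+$ has norm $1/r_i$, where $r_i$ is the distance of row $i$ of $G_1$ from the span of its other rows. Thus $r_i^2\sim\chi_2^2$, and $\alpha_i$ is an independent standard Gaussian divided by $r_i$. Also, $\xi$ is standard Gaussian, and $|G|_F\le2k$ with probability $1-o(1)$. Union bounds and the law of large numbers give, with probability $1-o(1)$ and for all $i$,
$$k^{-2}\le|\alpha_i|\le k,\quad|GG_1^+e_i|\le2k^2,\quad|\xi_i|\ge k^{-2},\quad\sum_j|\xi_j|\ge\frac k2,\quad|\xi|\le2\sqrt k.\tag{6}$$

We use the sign symmetry underlying Wendel's theorem [17]. Negating a row of $G$ other than row $k$ preserves (6) and $\sigma$, and changes the sign of exactly one entry of $(\alpha,\xi)$. Moreover, $\sigma$ is standard Gaussian and independent of $(\alpha,\xi,GG_1^+)$.

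Let $\mathcal E$ be the event that (6) holds, all $\alpha_i$ and $\xi_i$ are positive, and $|\sigma|\le k^{-10}$. It follows that $\mathbb P[\mathcal E]\ge4^{-k}k^{-10}$ for large $k$.

*The shape of $K_V$ on $\mathcal E$.* For fixed $\tau$, the first $k$ constraints define the simplex
$$y_i\ge-\zeta,\qquad\sum_i\alpha_i(y_i+\zeta)\le\zeta\Big(1+\sum_i\alpha_i\Big)+\sigma\tau.$$
On this simplex, (6) gives $\sum_i|y_i|\le2k^4\zeta(1+|\tau|)$, and hence $|z-\tau Gw|\le4k^{-3}(1+|\tau|)$. Since $|Gw|\ge\sqrt k/2$, points of $K_V$ have $|\tau|\le3/\sqrt k$. Over this range, the simplex volume varies by a factor $(1+O(k^{-3/2}))^{k-1}=1+o(1)$.

Write $u=Gw/|Gw|$ and $s=\tau|Gw|$, so that $z=su+O(k^{-3})$. By (6),
$$u_i\ge\tfrac13k^{-5/2}\quad(i>k),\qquad v^\top u\ge\tfrac1{\sqrt{32}}-o(1).$$
The remaining constraints, including the ball, hold on the whole simplex when $k^{-1/4}\le s\le1-1/k$. They exclude the whole simplex when $s\le-k^{-1/4}$ or $s\ge1+1/k$. Thus $s$ is within $o(1)$ in total variation of the uniform law on $[0,1]$. The variance of $v^\top z$ is consequently at least $1/384-o(1)$.

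*Counting the events.* On $\mathcal E$, the maximum of $z_i$ over $K_V$ is $O(k^{-3})$ for $i\le k$ and at least $k^{-5/2}/4$ for $i>k$. The $\binom{2k}k$ versions of $\mathcal E$, obtained by choosing which $k$ rows come first, are therefore disjoint. Their union has probability at least $\binom{2k}k4^{-k}k^{-10}\ge k^{-11}$, which proves the claim. ∎

For fixed $\varepsilon$ and $\nu$, and the same $p$, $k$ and $\delta$, Proposition 2 gives ExpM-Quad a privacy parameter of $O(\varepsilon\sqrt{\log k/k})$. The quadratic approximation therefore provides privacy that an exact convex loss can lack.

## VII. Conclusions

The random subspace in ExpM-Quad leaves the worst-case pure-DP budget unchanged, but it divides the zCDP parameter by a quantity of the order of its codimension. We obtained explicit guarantees and the exact leading constant for approximate DP. They hold for every dataset and every $\lambda\ge0$, even when the subspace is public.

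Like the original $\varepsilon$-DP guarantee, these results assume exact sampling and valid, data-independent bounds on the records. They do not certify the empirical sensitivity estimates or the finite Gibbs runs used in the experiments of [3].

Three questions remain open. First, the exact constant in $\rho^*$ and its best dependence on $\nu$ are unknown. Second, Proposition 5 uses the published subspace, so a secret subspace might still amplify privacy for the hinge loss. Third, our proof relies on rotational invariance, and it would be useful to know which fast structured projections have the same effect.
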